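# Prize-Collecting Steiner Networks: Ratio 2 for Edge- and Element-Connectivity with Unit Optional Requirements, and Optimality of the General Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Prize-Collecting Steiner Network problems, one buys a subgraph and pays a monotone submodular penalty for the connectivity requirements it violates. Hajiaghayi, Khandekar, Kortsarz, and Nutov showed that an LP-based $\rho$-approximation for the problem without penalties yields ratio $(1-e^{-1/\rho})^{-1}$. This is about 2.54 for edge- and element-connectivity.

We improve this ratio, for every $\rho$, when the pairs that may be dropped have requirement 1. The mandatory pairs may have arbitrary requirements, and each edge can be bought only once. For $\rho\ge2$ our ratio is $\rho$ itself, which gives a 2-approximation for edge- and element-connectivity on this class. We also prove that some restriction is necessary: for every rational $\rho\ge1$, beating $(1-e^{-1/\rho})^{-1}$ by a constant under the original hypothesis takes exponentially many penalty queries. The lower bound uses node-connectivity. We do not improve the worst-case ratio 2.54 for unrestricted edge-connectivity.

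## 1. INTRODUCTION

Prize-collecting problems model a network designer who may leave some demands unserved at a price. The basic example is Prize-Collecting Steiner Forest, where each demand asks for one path. Hajiaghayi and Jain [2006] obtained ratio $(1-e^{-1/2})^{-1}\approx2.54$ for it by LP rounding, and Sharma et al. [2007] extended their approach to submodular penalties. Könemann et al. [2017] showed that the natural LP has integrality gap at least $9/4$. Ahmadi et al. [2024] nevertheless reached ratio 2, by running a primal-dual algorithm repeatedly and erasing the penalties paid in each run. They later extended this to submodular penalties [Ahmadi et al. 2025].

For higher requirements and no penalties, Jain [2001] gave a 2-approximation by iterative rounding. Fleischer et al. [2001] and Cheriyan et al. [2006] extended it to element-connectivity. Nagarajan et al. [2008] studied the problem with penalties. Hajiaghayi et al. [2012] then gave the general reduction described in the abstract, which covers all-or-nothing submodular penalties.

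Consider a designer who must build a survivable backbone and may also connect optional customers by single paths. This problem contains both Steiner Network and Prize-Collecting Steiner Forest. Each of these has a 2-approximation, but the algorithms do not combine: the analysis of Ahmadi et al. relies on moat growing, which is not known to give ratio 2 for Steiner Network. To our knowledge, the best published ratio for the combined problem is 2.54.

We obtain ratio 2 for it, through a reduction that uses the same black box as that of Hajiaghayi et al. [2012]. Two ideas come from Ahmadi et al.: discarding pairs in rounds, and distinguishing cuts that the optimum crosses once from cuts that it crosses more often. Our contribution is a perturbation argument for an optimal LP solution, which replaces moat growing and tolerates arbitrary additional requirements. We complement this with a matching lower bound for the unrestricted reduction.

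### 1.1. Problems We Consider

We follow the notation of Hajiaghayi et al. [2012]. Fix $S\subseteq V$. Let $\lambda^S_H(u,v)$ be the largest number of $uv$-paths in $H$ that pairwise share no edge and no inner node from $S$. Edge-connectivity is the case $S=\emptyset$, node-connectivity is $S=V$, and element-connectivity is the case where $S$ contains no terminal.

**Prize-Collecting Generalized Steiner Network (PC-GSN)**

*Instance:* A graph $G=(V,E)$ with costs $c_e\ge0$; a set $S\subseteq V$; pairs $\{u_i,v_i\}$ with integer requirements $r_i\ge1$ for $i\in K=\{1,\dots,k\}$; a set $M\subseteq K$ of *mandatory* pairs; and a monotone nondecreasing submodular function $\pi:2^K\to\mathbb R_+$.

*Objective:* Let $\mathrm{unsat}(H)=\{i:\lambda^S_H(u_i,v_i)<r_i\}$, and call a subgraph $H$ *admissible* if $\mathrm{unsat}(H)\cap M=\emptyset$. Find an admissible $H$ minimizing
$$\mathrm{val}(H)=c(H)+\pi(\mathrm{unsat}(H)).$$

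Mandatory pairs can be simulated by large penalties, so $M$ adds no generality. We assume that $G$ is admissible. The function $\pi$ is given by a value oracle with rational answers of polynomial length. Subtracting a constant, we assume $\pi(\emptyset)=0$.

Pairs outside $M$ are *optional*. We divide them into
$$K_1=\{i\notin M:r_i=1\},\qquad K_2=\{i\notin M:r_i\ge2\}.$$

A *setpair for $i$* is a pair $T=(T',T'')$ of disjoint node sets with $u_i\in T'$, $v_i\in T''$, and $V\setminus(T'\cup T'')\subseteq S$. Let $\delta(T)$ be the set of edges between $T'$ and $T''$, and put
$$r_i(T)=\max\{0,\ r_i-|V\setminus(T'\cup T'')|\}.$$
For $X\subseteq V$ we write $\delta(X)$ for $\delta(X,V\setminus X)$. We say that $X$ *separates* $i$ if it contains exactly one of $u_i,v_i$. For $K'\subseteq K$, consider the LP
$$\min\{c\cdot x:\ x(\delta(T))\ge r_i(T)\text{ for all }i\in K'\text{ and setpairs }T\text{ for }i;\ \ x\in[0,1]^E\}.\tag{1}$$
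By Menger's theorem, its integral solutions are the subgraphs satisfying all pairs of $K'$.

A class of instances is **$\rho$-roundable** if a polynomial-time algorithm finds, for every $K'\subseteq K$ for which (1) is feasible, an integral solution of cost at most $\rho$ times the optimum of (1). This is the hypothesis of Theorem 1.1 in Hajiaghayi et al. [2012].

### 1.2. Our Results

For $\rho\ge2$, put $\alpha(\rho)=\rho$. For $1\le\rho<2$, put $\alpha(\rho)=1/(1-s)$, where $s$ is the unique root in $(0,1/2)$ of $s-\ln(2s)=1/\rho$.

**THEOREM 1.1.** *On $\rho$-roundable instances in which every optional pair has requirement 1, PC-GSN admits an $\alpha(\rho)$-approximation algorithm.*

We have $\alpha(\rho)<(1-e^{-1/\rho})^{-1}$ for every $\rho\ge1$. For $\rho\ge2$ this follows from $1-e^{-1/\rho}<1/\rho$. For $\rho<2$ it follows from $s=e^{s-1/\rho}/2<e^{-1/\rho}$. Some approximate values are:

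| $\rho$ | 1 | 3/2 | 2 |
|---|---|---|---|
| $(1-e^{-1/\rho})^{-1}$ | 1.582 | 2.055 | 2.541 |
| $\alpha(\rho)$ | 1.302 | 1.594 | 2 |

Edge-connectivity instances are 2-roundable [Jain 2001], and so are element-connectivity instances [Fleischer et al. 2001; Cheriyan et al. 2006]. Hence:

**COROLLARY 1.2.** *For edge- and element-connectivity, PC-GSN admits a 2-approximation algorithm if every optional pair has requirement 1. The mandatory requirements are unrestricted.*

A smaller constant here would improve Jain's ratio for Steiner Network. When optional pairs have arbitrary requirements, we prove the following trade-off.

**THEOREM 1.3.** *Let $\rho\ge2$, and fix rationals $\beta\in(0,1)$ and $a\ge\frac\rho\beta\ln\frac1{1-\beta}$. On $\rho$-roundable instances, one can compute in polynomial time an admissible $H$ such that, for every admissible $H^*$,*
$$\mathrm{val}(H)\le a\bigl[c(H^*)+\pi(\mathrm{unsat}(H^*)\cap K_1)\bigr]+\frac1\beta\,\pi(\mathrm{unsat}(H^*)\cap K_2).$$

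Since $\frac1\beta\ln\frac1{1-\beta}\le1+\frac{\beta}{2(1-\beta)}$, for $\rho=2$ the two coefficients can be taken to be $2+\varepsilon$ and $1+1/\varepsilon$. Threshold rounding alone would put the larger coefficient on all penalties. Here it applies only to what $H^*$ pays for pairs of requirement at least 2.

Our last result shows that the reduction of Hajiaghayi et al. is optimal in its full generality.

**THEOREM 1.4.** *For every rational $\rho\ge1$ and every $\varepsilon>0$, there is a $\rho$-roundable class of node-connectivity instances with $M=\emptyset$ on which every algorithm of expected ratio at most $(1-e^{-1/\rho})^{-1}-\varepsilon$ needs $2^{\Omega(k)}$ queries to $\pi$ in the worst case.*

This bound needs no complexity assumption. Its instances have large node-connectivity requirements, so it leaves open whether 2.54 can be improved for all edge-connectivity instances.

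## 2. A SEQUENCE OF LP RELAXATIONS

Let $g$ be monotone and submodular with $g(\emptyset)=0$. Its Lovász extension is
$$\hat g(z)=\int_0^\infty g(\{i:z_i>t\})\,dt\qquad(z\ge0).$$
We use the following standard facts [Fujishige 2005]. We have $\hat g(\mathbf 1_I)=g(I)$. The function $\hat g$ is convex and positively homogeneous, and hence subadditive. It is a maximum of finitely many linear functions, and the greedy algorithm finds one that attains the maximum at a given point.

Fix coefficients $a\ge1$ and $b>0$. Our algorithm maintains a set $D\subseteq K_1$ of discarded pairs. Write
$$A=K_1\setminus D,\qquad \pi_D(I)=\pi(I\cup D)-\pi(D).$$
The function $\pi_D$ is again monotone and submodular. The following LP has a variable $z_i$ for each $i\in K\setminus D$.
$$
\begin{aligned}
\text{Minimize}\quad& a\,c\cdot x+a\,\hat\pi_D(z|_A)+b\,\hat\pi(z|_{K_2})\\
\text{Subject to}\quad& x(\delta(X))+z_i\ge1 && i\in A,\ X\text{ separates }i\\
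& f_i(\delta(T))\ge(1-z_i)\,r_i(T) && i\in M\cup K_2,\ T\text{ a setpair for }i\\
& 0\le f_{i,e}\le\min\{x_e,\,1-z_i\} && i\in M\cup K_2,\ e\in E\\
& z_i=0 && i\in M\\
& x_e,z_i\in[0,1].
\end{aligned}\tag{2}
$$

The variables $f_{i,e}$ and their constraints are those of Hajiaghayi et al. [2012]. As in their Section 4, the ellipsoid method solves (2) in polynomial time. Minimum cut computations separate the connectivity constraints, and the greedy algorithm separates the epigraphs of the two Lovász extensions.

Let $\mathrm{lp}(D)$ be the optimum of (2). For an admissible $H$, define
$$\Phi_D(H)=a\,c(H)+a\,\pi_D(\mathrm{unsat}(H)\cap A)+b\,\pi(\mathrm{unsat}(H)\cap K_2).$$

**LEMMA 2.1.** *$\mathrm{lp}(D)\le\Phi_D(H)$ for every admissible $H$.*

PROOF. Set $x^H=\mathbf 1_H$. Set $z^H_i=1$ if $i\in\mathrm{unsat}(H)$ and $z^H_i=0$ otherwise, and let $f^H_i=(1-z^H_i)\mathbf 1_H$. By Menger's theorem this point is feasible. Its value is $\Phi_D(H)$. □

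### 2.1. Why Is One LP Not Enough?

With unit requirements, additive penalties, and $D=\emptyset$, LP (2) is a scaled copy of the natural relaxation of Prize-Collecting Steiner Forest. That relaxation has gap at least $9/4$ [Könemann et al. 2017], so comparison with its value cannot prove ratio 2. We solve a sequence of LPs and compare with the integral optimum.

**Algorithm.** Start with $D=\emptyset$.

1. Compute an optimal solution $(x,f,z)$ of (2), and let $Q=\{i\in A:z_i>0\}$.
2. For $\theta\in[0,1)$, let $K(\theta)=\{i\in K\setminus D:z_i\le\theta\}$. Run the rounding algorithm for (1) on each distinct set $K(\theta)$, and record the resulting subgraphs.
3. If $Q\ne\emptyset$, replace $D$ by $D\cup Q$ and go to Step 1. Otherwise, return the recorded subgraph of least value.

There are at most $k+1$ rounds, each with at most $k+1$ distinct sets $K(\theta)$. We show in Section 3 that (1) is feasible for each of these sets. They all contain $M$, so the output is admissible.

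### 2.2. Two Lemmas Regarding LP (2)

A random variable $\theta\in[0,1)$ is *suitable* if, for all $t\in(0,1]$,
$$\rho\,\mathbb E\Bigl[\frac1{1-\theta}\Bigr]\le a,\qquad \Pr[\theta<t]\le a-1+at,\qquad \Pr[\theta<t]\le bt.\tag{3}$$
The last condition is omitted when $K_2=\emptyset$. The random variable is used only in the analysis.

The next two lemmas concern a single round, with sets $D$ and $Q$.

**LEMMA 2.2.** *If a suitable $\theta$ exists, then some subgraph recorded in the round has value at most*
$$\pi(D)+\mathrm{lp}(D)+(a-1)\,\pi_D(Q).$$

**LEMMA 2.3.** *For every admissible $H$, there is an admissible $H'\subseteq H$ with*
$$\mathrm{lp}(D)+a\,\pi_D(Q)\le2\,\Phi_D(H)-\Phi_{D\cup Q}(H').$$

We first show how they combine.

**LEMMA 2.4.** *If a suitable $\theta$ exists, then the output has value at most $\Phi_\emptyset(H^*)$ for every admissible $H^*$.*

PROOF. Number the rounds $0,\dots,p$, and let $D_j,Q_j$ be their sets. Thus $D_0=\emptyset$ and $Q_p=\emptyset$. Put $H_0=H^*$, and for $j<p$ obtain $H_{j+1}$ from $H_j$ by Lemma 2.3. Define
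$$\Psi_j=\Phi_{D_j}(H_j)+\pi(D_j),$$
and let $V_j$ be the least value recorded in round $j$.

For $j<p$, we have $\pi_{D_j}(Q_j)=\pi(D_{j+1})-\pi(D_j)$. Lemmas 2.2 and 2.3 therefore give
$$V_j\le\pi(D_j)+2\Phi_{D_j}(H_j)-\Phi_{D_{j+1}}(H_{j+1})-\pi_{D_j}(Q_j)=2\Psi_j-\Psi_{j+1}.$$
For the last round, Lemmas 2.1 and 2.2 give $V_p\le\Psi_p$.

If $\Psi_{j+1}\ge\Psi_j$ for some $j<p$, take the first such $j$. Then $V_j\le\Psi_j\le\Psi_0$. Otherwise the sequence decreases, and $V_p\le\Psi_p\le\Psi_0$. Finally, $\Psi_0=\Phi_\emptyset(H^*)$. □

## 3. PROOF OF LEMMA 2.2

This step is threshold rounding as in Hajiaghayi et al. [2012]. The difference is that the term $(a-1)\pi_D(Q)$ lets us drop pairs of $K_1$ more often.

Fix $\theta\in[0,1)$, and put $y_e=\min\{1,x_e/(1-\theta)\}$. We claim that $y$ is feasible for (1) with $K'=K(\theta)$. Let $i\in K(\theta)$.

- If $i\in M\cup K_2$, then $f_{i,e}/(1-z_i)$ is at most both $1$ and $x_e/(1-\theta)$. Hence $y(\delta(T))\ge f_i(\delta(T))/(1-z_i)\ge r_i(T)$.
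- If $i\in A$, then $r_i(T)>0$ only for setpairs of the form $(X,V\setminus X)$. For these, $y(\delta(X))\ge\min\{1,x(\delta(X))/(1-\theta)\}=1$.

So the subgraph $H_\theta$ recorded for $K(\theta)$ costs at most $\rho\,c\cdot x/(1-\theta)$.

Let $A_\theta=\{i\in A:z_i>\theta\}$ and $B_\theta=\{i\in K_2:z_i>\theta\}$. Then $\mathrm{unsat}(H_\theta)\subseteq D\cup A_\theta\cup B_\theta$. Since $\pi$ is monotone and subadditive,
$$\mathrm{val}(H_\theta)\le\frac{\rho\,c\cdot x}{1-\theta}+\pi(D)+\pi_D(A_\theta)+\pi(B_\theta).\tag{4}$$

The function $\theta\mapsto\pi_D(A_\theta)$ is a nonincreasing step function. Write it as $\sum_l\Delta_l\,\mathbf 1[\theta<t_l]$, where $\Delta_l\ge0$ and the $t_l$ are the distinct positive entries of $z|_A$. Evaluating at $0$ and integrating give, respectively,
$$\sum_l\Delta_l=\pi_D(Q),\qquad \sum_l\Delta_lt_l=\hat\pi_D(z|_A).$$

Now let $\theta$ be suitable. The second condition in (3) gives
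$$\mathbb E[\pi_D(A_\theta)]\le(a-1)\,\pi_D(Q)+a\,\hat\pi_D(z|_A).$$
In the same way, the third gives $\mathbb E[\pi(B_\theta)]\le b\,\hat\pi(z|_{K_2})$. The first bounds the expectation of the first term of (4) by $a\,c\cdot x$. Thus $\mathbb E[\mathrm{val}(H_\theta)]$ is at most the claimed bound, and so is the value of some recorded subgraph. □

### 3.1. Choosing the Threshold

By Lemma 2.4, the two algorithmic theorems follow once we exhibit suitable random variables.

PROOF OF THEOREM 1.1. Here $K_2=\emptyset$, so $\Phi_\emptyset(H^*)=a\cdot\mathrm{val}(H^*)$. Take $a=\alpha(\rho)$. This coefficient only scales the objective of (2), so the algorithm does not need its value.

If $\rho\ge2$, the constant $\theta=0$ is suitable, since $a=\rho$ and $a-1\ge1$.

If $\rho<2$, recall that $a=1/(1-s)$. Let $\theta$ equal $0$ with probability $a-1=as$, and have density $a$ on $(0,1-2s]$. The total mass is $a(1-s)=1$, and the second condition in (3) holds. Moreover,
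$$\mathbb E\Bigl[\frac1{1-\theta}\Bigr]=as-a\ln(2s)=\frac a\rho,$$
which is the first condition. □

PROOF OF THEOREM 1.3. Put $b=1/\beta$, and let $\theta$ be uniform on $[0,\beta]$. The first condition in (3) is the assumption on $a$. The second holds because $a\ge\rho\ge2$. The third is immediate. □

## 4. PROOF OF LEMMA 2.3

Call $X\subseteq V$ *light* if $x(\delta(X))<1$. Let
$$F=\{e\in H:\ \delta(X)\cap H=\{e\}\text{ for some light }X\},\qquad H'=H\setminus F.$$
Put $U=\mathrm{unsat}(H)\cap A$. We use $F$ in two ways. Deleting it gives a solution for the next round. Doubling it gives a feasible direction in the current LP.

**LEMMA 4.1.** *The subgraph $H'$ is admissible, and*
$$\Phi_D(H)-\Phi_{D\cup Q}(H')\ge a\,c(F)+a\,\pi_D(U\cap Q).$$

PROOF. Let $i\notin D\cup Q$ be satisfied by $H$, and fix $r_i$ simple paths witnessing this. Suppose that one of them contains an edge $e\in F$. Let $X$ be light with $\delta(X)\cap H=\{e\}$.

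That path crosses $\delta(X)$ exactly once, so $X$ separates $i$. All $r_i$ paths must then contain $e$, which forces $r_i=1$. Thus $i\notin K_2$, so $i\in M\cup(A\setminus Q)$ and $z_i=0$. The constraints of (2) now give $x(\delta(X))\ge1$, a contradiction.

Hence $H$ and $H'$ satisfy the same pairs outside $D\cup Q$. In particular, $H'$ is admissible, and
$$\Phi_D(H)-\Phi_{D\cup Q}(H')=a\,c(F)+a\bigl[\pi_D(U)-\pi_{D\cup Q}(U\setminus Q)\bigr].$$
The bracket equals $\pi_D(U)+\pi_D(Q)-\pi_D(U\cup Q)$. By submodularity, this is at least $\pi_D(U\cap Q)$. □

**LEMMA 4.2.** $\ \mathrm{lp}(D)+a\,\pi_D(Q)\le\Phi_D(H)+a\,c(F)+a\,\pi_D(U\cap Q)$.

PROOF. Let $(x^H,f^H,z^H)$ be the point from Lemma 2.1. For small $\varepsilon>0$, define
$$
\begin{aligned}
x'&=(1-\varepsilon)x+\varepsilon\,(x^H+\mathbf 1_F),\\
f'&=(1-\varepsilon)f+\varepsilon f^H,\\
z'&=(1-\varepsilon)z+\varepsilon\,(z^H-\mathbf 1_{Q\setminus U}).
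\end{aligned}
$$

We claim that this point is feasible when $\varepsilon$ is small enough. It is obtained from a convex combination of two feasible points by increasing $x$ on $F$ and decreasing $z$ on $Q\setminus U$. The bounds on the variables hold, because $x_e<1$ for $e\in F$ and $z_i>0$ for $i\in Q$. The only other constraints that could fail are
$$x'(\delta(X))+z'_i\ge1\qquad(i\in Q\setminus U,\ X\text{ separates }i).$$

There are finitely many of them, and those that are slack at $(x,z)$ remain satisfied for small $\varepsilon$. Consider a tight one. Then $x(\delta(X))=1-z_i<1$, so $X$ is light. Since $i\notin U$, the graph $H$ has an edge in $\delta(X)$. If it has only one, that edge belongs to $F$. In either case $(x^H+\mathbf 1_F)(\delta(X))\ge2$, and therefore
$$x'(\delta(X))+z'_i\ge(1-\varepsilon)+\varepsilon(2-1)=1.$$
This proves feasibility.

Next we bound the objective. On $A$ we have
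$$z'|_A=\bigl[(1-\varepsilon)z|_A-\varepsilon\mathbf 1_Q\bigr]+\varepsilon\mathbf 1_U+\varepsilon\mathbf 1_{U\cap Q}.$$
The support of $z|_A$ is $Q$. So for small $\varepsilon$ the vector in brackets is nonnegative, and the integral formula shows that its $\hat\pi_D$-value is $(1-\varepsilon)\hat\pi_D(z|_A)-\varepsilon\pi_D(Q)$. Subadditivity gives
$$\hat\pi_D(z'|_A)\le(1-\varepsilon)\hat\pi_D(z|_A)+\varepsilon\bigl[\pi_D(U)+\pi_D(U\cap Q)-\pi_D(Q)\bigr].$$
On $K_2$ we use the convexity of $\hat\pi$. Since the new point has value at least $\mathrm{lp}(D)$, we obtain
$$\mathrm{lp}(D)\le(1-\varepsilon)\,\mathrm{lp}(D)+\varepsilon\bigl[\Phi_D(H)+a\,c(F)+a\,\pi_D(U\cap Q)-a\,\pi_D(Q)\bigr].$$
Rearranging and dividing by $\varepsilon$ proves the lemma. □

Lemmas 4.1 and 4.2 together give Lemma 2.3. This completes the proofs of Theorems 1.1 and 1.3.

## 5. PROOF OF THEOREM 1.4

We build a set-cover gadget with several levels, encode many copies of it as a network, and hide a good solution in the penalty oracle.

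Fix an integer $\ell\ge2$ and a rational $\eta\in(0,1)$. For $1\le j\le\ell$, put
$$t_j=\Bigl(1-\frac1{\rho\ell}\Bigr)^j,\qquad w_1=\frac\rho{t_1},\qquad w_j=\frac\rho{t_j}-\frac\rho{t_{j-1}}=\frac1{\ell\,t_j}\quad(j\ge2).$$
Then
$$\sum_{l\le j}w_l=\frac\rho{t_j},\qquad \sum_{j=1}^{\ell}w_jt_j=\rho+1-\frac1\ell.\tag{5}$$
Choose an integer $m$ such that every $t_jm$ is an integer and $\rho/t_\ell\le m\cdot\min\{\eta,1-t_1\}$.

### 5.1. The Network

The gadget has an element $(j,Y)$ of *level* $j$ for every $j\le\ell$ and every $Y\subseteq\{1,\dots,m\}$ of size $t_jm$. Let $\mu$ be the number of elements. There are two kinds of sets.

- For each $h\in\{1,\dots,m\}$, a *basic set* of cost 1 contains all elements $(j,Y)$ with $h\in Y$.
- Every nonempty set $J$ of elements is available as an *extra set* of cost $\rho\,g(J)$. Here $g(J)$ is the minimum cost of a fractional cover of $J$ by basic sets.

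**LEMMA 5.1.** *(i) Every fractional cover of a set $J$ of elements costs at least $g(J)$. (ii) Every integral cover of level $j$ costs at least $(1-\eta)\rho/t_j$.*

PROOF. For (i), replace each extra set by an optimal fractional cover of it by basic sets, scaled by the weight of the extra set. As $\rho\ge1$, the cost does not increase.

For (ii), suppose that the cover uses $d$ basic sets. We may assume $d<\rho/t_j$. By the choice of $m$, we then have $m-d\ge(1-\eta)m$ and $m-d\ge t_jm$.

Let $J$ be the set of level-$j$ elements that these basic sets miss. It corresponds to all $(t_jm)$-subsets of the other $m-d$ indices, so it is nonempty. Any basic set contains at most a fraction $t_jm/(m-d)$ of $J$. Hence
$$g(J)\ge\frac{m-d}{t_jm}\ge\frac{1-\eta}{t_j}.$$
The extra sets in the cover must cover $J$. Since $g$ is monotone and subadditive, they cost at least $\rho\,g(J)$. □

Take $N$ disjoint copies of the gadget, where $\eta N$ is an integer. Their elements will be the pairs, so $k=\mu N$. We encode the set system by padding with common neighbors, a standard device in hardness proofs for node-connectivity [Kortsarz et al. 2004].

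For each set $C$, create two nodes $p_C,q_C$, joined by an edge with the cost of $C$. For each element $i$, create nodes $u_i,v_i$. Let $W_i$ consist of all nodes except $u_i$, $v_i$, and the nodes $p_C,q_C$ with $i\in C$. For each $i$, add the following edges of cost zero, without duplicates:

- edges from both $u_i$ and $v_i$ to every node of $W_i$;
- the edges $u_ip_C$ and $q_Cv_i$ for every $C\ni i$.

Set $S=V$, $M=\emptyset$, and $r_i=|W_i|+1$.

The graph $G-W_i$ consists exactly of the paths $u_ip_Cq_Cv_i$ with $C\ni i$. Hence a subgraph satisfying $i$ contains some edge $p_Cq_C$ with $C\ni i$. Conversely, one such edge together with the zero-cost edges satisfies $i$.

The setpair $(\{u_i\}\cup\{p_C:C\ni i\},\ \{v_i\}\cup\{q_C:C\ni i\})$ gives the constraint $\sum_{C\ni i}x_{p_Cq_C}\ge1$ in (1). Let $K'$ meet the copies in $J_1,\dots,J_N$. By Lemma 5.1(i), the optimum of (1) is at least $\sum_n g(J_n)$. The zero-cost edges and the edges of the nonempty extra sets $J_n$ form an integral solution of cost $\rho\sum_n g(J_n)$. So the class is $\rho$-roundable.

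### 5.2. The Penalties

We use hidden-set functions of the kind introduced by Svitkina and Fleischer [2011] and Goemans et al. [2009].

Choose $\mathbf h\in\{1,\dots,m\}^N$ uniformly at random. It selects one basic set in each copy. Let $U_{\mathbf h}$ be the set of elements that the selected sets leave uncovered. An element of level $j$ lies in $U_{\mathbf h}$ with probability $1-t_j$.

For $I\subseteq K$, let $I_j$ be its part in level $j$. Define
$$
\begin{aligned}
\pi^0(I)&=\sum_j\frac{w_j}\eta\min\{\eta N,\ |I_j|\},\\
\pi^{\mathbf h}(I)&=\sum_j\frac{w_j}\eta\min\Bigl\{\eta N,\ |I_j\setminus U_{\mathbf h}|+\min\{|I_j\cap U_{\mathbf h}|,\ (1-t_j+\eta)\eta N\}\Bigr\}.
\end{aligned}
$$
These functions are monotone and submodular, since both properties together are preserved by addition and by truncation at a constant. Our class consists of the networks above with these penalty functions.

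**LEMMA 5.2.** *For every fixed $I$, we have $\Pr[\pi^{\mathbf h}(I)\ne\pi^0(I)]\le\ell\exp(-2\eta^3N/\mu)$.*

PROOF. For each $j$, fix $I'_j\subseteq I_j$ of size $\min\{\eta N,|I_j|\}$. The number $|I'_j\cap U_{\mathbf h}|$ has mean at most $(1-t_j)\eta N$. It is a sum of independent contributions from the copies. Their ranges have lengths at most $\mu$ and total length at most $\eta N$, so the squared lengths sum to at most $\mu\eta N$. Hoeffding's inequality gives
$$\Pr\bigl[|I'_j\cap U_{\mathbf h}|>(1-t_j+\eta)\eta N\bigr]\le\exp(-2\eta^3N/\mu).$$
If none of these $\ell$ events occurs, then $\pi^{\mathbf h}(I)\ge\pi^{\mathbf h}(\bigcup_jI'_j)=\pi^0(I)$. The inequality $\pi^{\mathbf h}\le\pi^0$ always holds. □

**LEMMA 5.3.** *Under $\pi^0$, every subgraph has value at least $(1-\eta)^2N\rho/t_\ell$. Under any $\pi^{\mathbf h}$, the optimum is at most $N\bigl((1+\eta)\rho/t_\ell-\rho+1/\ell\bigr)$.*

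PROOF. Consider a subgraph under $\pi^0$. If every level has at least $\eta N$ unsatisfied pairs, the penalty is $N\rho/t_\ell$ by (5).

Otherwise, let $j$ be the largest level with fewer than $\eta N$ unsatisfied pairs. Level $j$ is then fully covered in at least $(1-\eta)N$ copies. By Lemma 5.1(ii), the edges cost at least $(1-\eta)^2N\rho/t_j$. The levels above $j$ contribute penalty $N(\rho/t_\ell-\rho/t_j)$. Adding the two proves the first claim.

Under $\pi^{\mathbf h}$, buy the zero-cost edges and the edges of the $N$ selected basic sets. The value is at most $N+N\sum_jw_j(1-t_j+\eta)$. By (5), this equals the second bound. □

Now consider an algorithm that makes at most $\tau$ queries, where
$$(\tau+1)\,\ell\exp(-2\eta^3N/\mu)\le\eta.$$
Fix its random bits and run it with $\pi^0$. This determines at most $\tau$ queried sets and the set of pairs unsatisfied by the output, all independently of $\mathbf h$.

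By Lemma 5.2, with probability at least $1-\eta$ the functions $\pi^{\mathbf h}$ and $\pi^0$ agree on all these sets. In that event, the algorithm returns the same subgraph under $\pi^{\mathbf h}$, and this subgraph has the same value. We average over $\mathbf h$ and the random bits and apply Lemma 5.3. For some $\mathbf h$, the expected ratio is therefore at least
$$\frac{(1-\eta)^3}{1+\eta-t_\ell+t_\ell/(\rho\ell)}.$$

As $\ell\to\infty$ and $\eta\to0$, this expression tends to $(1-e^{-1/\rho})^{-1}$. Fix $\ell$ and $\eta$ so that it exceeds this limit minus $\varepsilon$. Then $\mu$ is a constant and $k=\mu N$, so achieving the ratio in Theorem 1.4 takes $2^{\Omega(k)}$ queries. □
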